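# How Local Can the Lipschitz Constant Be in Accelerated Rates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted FISTA with backtracking minimizes composite convex functions with quadratic growth at the rate $\mathcal O(e^{-K\sqrt{\mu/L}\,T})$, where $L$ is the global Lipschitz constant of the gradient of the smooth part. We ask whether $L$ can be replaced by the Lipschitz constant within distance $r$ of the gradient flow trajectory. Let $\kappa=\mu/L\le1/8$ for this local constant, and let $R$ bound the initial distance to the minimizers. For $\kappa\ln^2(1/\kappa)\le r/R\le1$ and $\varepsilon\le1/64$, we prove that the optimal number of oracle calls with which a deterministic method reaches distance $\varepsilon R$, in unrestricted dimension, is
$$\Theta\Big(\kappa^{-1/2}\big(\sqrt{R/r}+\ln(1/\varepsilon)\big)\Big).$$
At the thin end of this range, acceleration gains at most a logarithmic factor over gradient descent for fixed $\varepsilon$. The lower bound holds even for strongly convex functions that are $L$-smooth within distance $r$ of the convex hull of the trajectory. The upper bound is attained by a restarted FISTA scheme that is given the parameters. It covers composite problems with an initial subgradient of norm at most $3LR$.

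## 1 Introduction

FISTA [2] is a standard method for problems of the form
$$\min_{x\in\mathbb R^N}F(x):=f(x)+h(x),\tag{1.1}$$
with $f$ convex and smooth and $h$ convex with a computable proximal operator. Suppose that $\nabla f$ is $L$-Lipschitz and that $F$ grows quadratically, with parameter $\mu$, away from its minimizers. Periodic restarts then give an error $\mathcal O(e^{-K\sqrt{\mu/L}\,T})$ after $T$ iterations [15]. Aujol, Calatroni, Dossal, Labarrière and Rondepierre [1] obtain this rate without knowing $L$ or $\mu$. Their method, Free-FISTA, couples an adaptive restart rule with the non-monotone backtracking of [4, 21].

Non-monotone backtracking is meant to exploit local smoothness, and the gain can be large. In the logistic regression experiment of [1], the a priori bound on $L$ exceeds $9\cdot10^5$ while the final estimates are close to $3000$. The linear rate of [1, Corollary 1] is nevertheless stated with the global constant. One would like to replace it by the Lipschitz constant near the path that leads from the starting point to a solution.

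Several results point in this direction. Malitsky and Mishchenko [13] analyze a non-accelerated method in terms of the smoothness on the convex hull of its iterates and a minimizer. The bounds of [4, 14] and [1, Theorem 1] involve local estimates along the iterates of an accelerated method, but give no a priori control of the region that these iterates visit. Recent parameter-free methods adapt to unknown growth and smoothness [11] and to curvature profiles, with matching lower bounds [12].

On the negative side, Goujaud, Taylor and Dieuleveut [8] show that a quadratic upper bound around the minimizers alone does not permit acceleration. Their assumption gives no smoothness along the way. A ratio $R/r$ governs the complexity of ball optimization oracles [6], but such an oracle is available at every point of the space. To our knowledge, for functions that are smooth near the gradient trajectory, no lower bound was known beyond the classical one for globally smooth functions [7, 16, 17].

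In this paper we determine how far the constant $L$ can be localized. We assume $L$-smoothness in a tube of radius $r$ around the gradient flow, and set $\kappa=\mu/L$. Gradient descent keeps its usual rate even in very thin tubes (Proposition 1). Acceleration does not. For small $r/R\ge\kappa\ln^2(1/\kappa)$, every deterministic method needs $\Omega(\sqrt{R/(\kappa r)})$ calls in high dimension to reduce the initial distance $R$ by a factor $64$ (Theorem 1). In particular, the local version of the rate of [1] is false for Free-FISTA and for every other deterministic method (Corollary 1). A restart scheme that follows the flow matches the lower bound up to an absolute constant (Theorem 2 and Corollary 2).

## 2 Preliminaries and notations

We consider (1.1) under the following assumptions:

- $f:\mathbb R^N\to\mathbb R$ is convex and differentiable;
- $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;
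- $X^*:=\arg\min F$ is non-empty, and $F^*:=\min F$.

As in [1], $F$ satisfies $\mathcal G^2_\mu$ if $\frac\mu2d(x,X^*)^2\le F(x)-F^*$ for all $x$. Closed balls are denoted by $\mathbb B(x,r)$, and $c,C$ are positive absolute constants.

For $x_0\in\operatorname{dom}\partial F$, the *trajectory* $\gamma$ is the solution of $\dot\gamma\in-\partial F(\gamma)$ with $\gamma(0)=x_0$. It exists and is unique, the distance between two trajectories is non-increasing, and $\|\dot\gamma(t)\|\le d(x_0,X^*)/t$ [3, Chapter III].

**Definition 1 (Local smoothness).** The problem satisfies $\mathcal T_{L,r}$ if $\nabla f$ is $L$-Lipschitz on $\mathbb B(\gamma(t),r)$ for every $t\ge0$. It satisfies the stronger condition $\mathcal K_{L,r}$ if $\nabla f$ is $L$-Lipschitz on $\operatorname{conv}\gamma([0,\infty))+\mathbb B(0,r)$.

Our condition on the starting point is
$$d(x_0,X^*)\le R,\qquad d(0,\partial F(x_0))\le3LR.\tag{2.1}$$
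We write $\kappa=\mu/L$ and $\eta=r/R$, and assume throughout that $\kappa\le1/8$ and $0<\eta\le1$.

**Definition 2 (Deterministic method).** An oracle call returns either $(f(x),\nabla f(x))$ at a chosen point, or a value or proximal point of $h$. A deterministic method chooses each call, and its output, as an arbitrary function of $x_0,L,\mu,R,r$ and the previous answers.

Free-FISTA is such a method. The next lemma collects three facts about $\gamma$. The last one is the comparison argument of Nochetto, Savaré and Verdi [18].

**Lemma 1.**

1. If $F$ satisfies $\mathcal G^2_\mu$, then $d(\gamma(t),X^*)\le e^{-\mu t/2}d(x_0,X^*)$.
2. If $h=0$ and $\mathcal T_{L,r}$ holds, the first inequality in (2.1) implies the second.
3. Let $\ell\le F$ be affine, and let $\dot p=-\nabla\ell$ on a time interval. Then $\frac{d}{dt}\|p-\gamma\|^2\le2(F-\ell)(p)$ almost everywhere on that interval.

## 3 Acceleration in a tube

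We begin with gradient descent, then state the lower bound and describe a method that attains it. The proofs are in Appendix A.

### 3.1 Gradient descent

**Proposition 1.** Let $h=0$. Assume $\mathcal G^2_\mu$, $\mathcal T_{L,r}$ and $\|\nabla f(x_0)\|\le Lr/4$. Then the iterates $x_{k+1}=x_k-\nabla f(x_k)/L$ satisfy
$$\|x_k-\gamma(k/L)\|\le r/2,\qquad d(x_k,X^*)^2\le(1+\kappa)^{-k}d(x_0,X^*)^2.$$

When $\|\nabla f(x_0)\|\le\mu R$, a tube of relative width $4\kappa$ is therefore enough for the non-accelerated rate.

### 3.2 A lower bound

**Theorem 1.** There are absolute constants $c,\eta_0>0$ with the following property. Assume that
$$\bar\eta:=\max\{\eta,\ \kappa\ln^2(1/\kappa)\}\le\eta_0,\qquad T\le\frac{c}{\sqrt{\kappa\bar\eta}},\qquad N\ge\frac2\kappa.$$
Take $h=0$ and $x_0=0$. For every deterministic method making $T$ calls, there is a $\mu$-strongly convex $f:\mathbb R^N\to\mathbb R$, with minimizer $x^*$, such that:

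1. $\mathcal K_{L,\bar\eta R}$ holds, and $\nabla f$ is globally Lipschitz with some larger constant;
2. $\|\nabla f(x_0)\|=\mu R$ and $\|x_0-x^*\|\le R$;
3. the output $\hat x$ satisfies $\|\hat x-x^*\|>R/64$ and $f(\hat x)-f^*>64^{-2}(f(x_0)-f^*)$.

These functions satisfy the hypotheses of [1] with their global constant. Proposition 1 applies to them with the local constant, so gradient descent reaches distance $R/64$ in $\mathcal O(1/\kappa)$ steps. When $\eta\le\kappa\ln^2(1/\kappa)$, no deterministic method improves on this bound by more than a factor $\mathcal O(\ln(1/\kappa))$.

**Corollary 1.** Fix $\alpha,p,K,C_0>0$. No deterministic method guarantees
$$F(x_T)-F^*\le C_0\,\kappa^{-p}e^{-K\sqrt\kappa\,T}\,(F(x_0)-F^*)$$
after $T$ calls, for all $T$, all $\kappa$ and all problems satisfying $\mathcal G^2_\mu$, (2.1) and $\mathcal K_{L,\kappa^\alpha R}$.

### 3.3 Following the trajectory by restarts

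To stay in the tube, we approximate the implicit Euler discretization of the flow and restart FISTA at every time step. The outer update is the hybrid proximal extragradient step of Solodov and Svaiter [22]. Using an accelerated inner solver in that framework is also standard [10]. What has to be shown here is that the accumulated error stays below $r$ at no extra logarithmic cost.

> **Algorithm 1: $\mathtt{FISTA\_prox}(c,\lambda,z)$**
>
> Set $P=\frac1{2\lambda}\|\cdot-c\|^2$, $\ x^0=z^0=z$, $\ t_0=0$ and $I=\lceil12\sqrt{L\lambda}\,\rceil$. For $i=1,\dots,I$:
> $$\begin{aligned}t_i&=\tfrac12\Big(1+\sqrt{1+4t_{i-1}^2}\Big),& y^i&=x^{i-1}+(z^{i-1}-x^{i-1})/t_i,\\ x^i&=\operatorname{prox}_{(h+P)/L}\big(y^i-\nabla f(y^i)/L\big),& z^i&=x^{i-1}+t_i(x^i-x^{i-1}),\\ v^i&=L(y^i-x^i)-(x^i-c)/\lambda.\end{aligned}$$
> Return $x=x^I$ and $v=t_I^{-2}\sum_it_iv^i$.

Each iteration uses one gradient of $f$ and one proximal point of $h$.

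**Lemma 2.** Let $q=\operatorname{prox}_{\lambda F}(c)$, and assume that $\nabla f$ is $L$-Lipschitz on $\mathbb B(q,2\|z-q\|)$. Let $(x,v)$ be the output of Algorithm 1 and $c^+=c-\lambda v$. There is an affine function $\ell\le F$ with slope $v$ such that
$$2\lambda(F-\ell)(x)+\|x-c^+\|^2\le\tfrac1{32}\|z-c^+\|^2.\tag{3.1}$$
Moreover, $d(0,\partial F(x))\le4L\|z-q\|+\|x-c\|/\lambda$.

> **Algorithm 2: restarted FISTA in a tube**
>
> Given $x_0,L,\mu,R,r$, repeat the following stage.
>
> 1. Set $r\leftarrow\min\{r,R/4\}$, $\ \theta=r/(50R)$, $\ \lambda_k=\theta(1+\theta)^{k-1}/L$, $\ c_0=x_0$ and $v_0=0$.
> 2. Let $J$ be the least integer with $\lambda_1+\dots+\lambda_J\ge5/\mu$. For $k=1,\dots,J$:
> $$(x_k,v_k)=\mathtt{FISTA\_prox}(c_{k-1},\lambda_k,\ c_{k-1}-\lambda_kv_{k-1}),\qquad c_k=c_{k-1}-\lambda_kv_k.$$
> 3. Set $(x_0,R,r)\leftarrow(x_J,R/4,r/2)$.

**Theorem 2.** Assume $\mathcal G^2_\mu$, $\mathcal T_{L,r}$ and (2.1), and let $\varepsilon\in(0,1)$. Algorithm 2 produces a point $\hat x$ with $d(\hat x,X^*)\le\varepsilon R$ and $F(\hat x)-F^*\le3L\varepsilon^2R^2$ after at most
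$$C\left(\frac1{\sqrt{\kappa\eta}}+\frac{\ln(1/\kappa)}{\eta}+\frac{\ln(1/\varepsilon)}{\sqrt\kappa}\right)$$
oracle calls.

**Remark 1.** A grid search, as in [19], removes the need to know the parameters. Run one copy of Algorithm 2 for each guess $(2^{i_1},\dots,2^{i_4})$ of $(L,\mu,R,r)$. Give it a share of the calls proportional to $\prod_j(1+i_j^2)^{-1}$, and keep the best value of $F$. Some guess is valid and within a factor $2$ of each parameter. The bound on $F(\hat x)-F^*$ is thus reached with an overhead polylogarithmic in the four parameters and their inverses.

### 3.4 Optimal complexity

Let $\mathcal N$ be the least $T$ such that, in every dimension, some deterministic method with $T$ calls ensures $d(\hat x,X^*)\le\varepsilon R$ on all problems satisfying $\mathcal G^2_\mu$, $\mathcal T_{L,r}$ and (2.1).

**Corollary 2.** If $\kappa\ln^2(1/\kappa)\le r/R\le1$ and $\varepsilon\le1/64$, then
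$$\mathcal N=\Theta\left(\sqrt{\frac L\mu}\left(\sqrt{\frac Rr}+\ln\frac1\varepsilon\right)\right)$$
with absolute constants. The same holds on the subclass where $h=0$, $f$ is $\mu$-strongly convex and $\mathcal K_{L,r}$ holds.

**Remark 2.** The cost of locality is additive. It delays the accelerated regime without changing the order of the asymptotic exponent. For $r/R<\kappa\ln^2(1/\kappa)$ our two bounds no longer match. We do not treat randomized methods, and the numerical constants in Theorem 1 are far from optimized.

## Appendix A. Proofs of the main results

### A.1 Proof of Lemma 1

For almost every $t$ and every $y$, we have $\langle\dot\gamma,\gamma-y\rangle\le F(y)-F(\gamma)$.

1. Let $y$ be the projection of $\gamma(t)$ on $X^*$. This gives $\frac d{dt}d(\gamma,X^*)^2\le-\mu\,d(\gamma,X^*)^2$.
2. The derivative of $\nabla f(\gamma(t))$ has norm at most $L\|\nabla f(\gamma(t))\|$. Hence $e^{-1}\|\nabla f(x_0)\|\le\|\dot\gamma(1/L)\|\le LR$.
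3. Take $y=p$ and add $\langle\dot p,p-\gamma\rangle=\ell(\gamma)-\ell(p)\le F(\gamma)-\ell(p)$. ∎

### A.2 Proof of Proposition 1

Let $g_k=\nabla f(x_k)$. We prove by induction that
$$\|x_k-\gamma(k/L)\|^2\le2L^{-2}(\|g_0\|^2-\|g_k\|^2).$$
This bound implies $\|g_k\|\le Lr/4$ and $\mathbb B(x_k,r/2)\subset\mathbb B(\gamma(k/L),r)$.

The usual proof of cocoercivity between $x_k$ and $x_{k+1}$ uses convexity and the descent lemma up to the points $x_k-(g_k-g_{k+1})/L$ and $x_{k+1}+(g_k-g_{k+1})/L$. All four points lie in $\mathbb B(x_k,r/2)$. Hence $\|g_k-g_{k+1}\|^2\le\langle g_k-g_{k+1},g_k\rangle$.

Let $\ell$ be the tangent of $f$ at $x_k$. On $[x_k,x_{k+1}]$ we obtain
$$f-\ell\le L^{-1}\langle g_k-g_{k+1},g_k\rangle\le L^{-1}(\|g_k\|^2-\|g_{k+1}\|^2),$$
and Lemma 1(3) completes the induction.

The descent lemma also gives $\|x_{k+1}-x^*\|^2+\frac2L(f(x_{k+1})-f^*)\le\|x_k-x^*\|^2$ for $x^*\in X^*$. The rate follows from $\mathcal G^2_\mu$. ∎

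### A.3 Sketch of the proof of Theorem 1

The variable is $x=(s,u)\in\mathbb R\times\mathbb R^n$. The scalar $s$ acts as a clock, and $u$ has $m$ blocks of $k$ coordinates. The function has three components.

1. A *seed* term displaces each block during its own window of clock values. Its gradient is $\mathcal O(mk^2)$-Lipschitz and reveals one coordinate per call. The flow crosses all windows and acquires a displacement of order $1/m$ along $(1,\dots,1)$, which vectors with small support cannot reproduce.
2. An *amplifier* increases this displacement exponentially until it has order one.
3. The gradient of the amplifier could reveal all coordinates at once. A sharply curved *mask* dominates it at every sparse point where this would happen. Thanks to the seed, the mask is inactive within distance $c/m$ of the convex hull of the trajectory.

This gives $1/\kappa\asymp mk^2$ and $\bar\eta\asymp1/m$, while order $mk$ calls are needed. Smoothed maxima of shifted affine functions and the resisting oracle are classical tools [5, 9, 16]. The new element is the combination of the three components.

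### A.4 Proof of Theorem 1

**Step 1: construction.** Let $m\ge m_0$ and $k\ge\ln m$ be integers, where $m_0$ is a large absolute constant. Set
$$n=mk,\quad B=\frac1{4m\sqrt n},\quad b=10^{-6}B,\quad\beta=10^{-7},\quad\nu=2\ln m,\quad\Lambda=10^7n\nu,\quad r_0=b\sqrt n.$$
For $u\in\mathbb R^n$ write $\bar u=\frac1n\sum_ju_j$ and $v=v(u)=-\min_ju_j$.

We use two smoothing operations.

- The Moreau envelope $G_\tau$ of a convex function $G$ is convex and has a $1/\tau$-Lipschitz gradient. It satisfies $\nabla G_\tau(x)\in\partial G(x')$ at $x'=x-\tau\nabla G_\tau(x)$.
- For $\alpha>0$ let $\chi_\alpha(t)=\int_0^t\min\{1,y_+/\alpha\}\,dy$, so that $t-\alpha/2\le\chi_\alpha(t)\le t_+$. Put $P\vee_\alpha Q=P+\chi_\alpha(Q-P)$. This expression is convex and non-decreasing in $(P,Q)$. It equals $P$ if $Q\le P$, and $Q-\alpha/2$ if $Q\ge P+\alpha$. It commutes with adding the same function to $P$ and $Q$, so it preserves strong convexity.

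*The seed.* Identify $j\in\{1,\dots,n\}$ with a pair $(i,l)\in\{1,\dots,m\}\times\{1,\dots,k\}$, where $i$ is the block of $j$. Let $s_i=(i-\frac12)/m$ and define the affine functions
$$\ell_j(s,u)=\tfrac12s^2-\tfrac12(s-s_i)^2+nB\big((1+l/k)B-u_j\big).$$
Let $\Phi$ be the Moreau envelope, with parameter $1/(4nk)$, of $G=\max\{\frac12s^2,\ell_1,\dots,\ell_n\}$. Since $G\ge0=G(0)$, we have $\Phi\ge0$ and $\nabla\Phi(0)=0$.

At each point there are weights $p_0,\dots,p_n\ge0$ of sum one, carried by the pieces of $G$ active at $x'=(s',u')$, such that
$$\partial_s\Phi=p_0s'+\sum_jp_js_{i(j)},\qquad\partial_{u_j}\Phi=-nBp_j,\qquad u_j'=u_j+\frac{Bp_j}{4k}.$$
An active $\ell_j$ is at least $\frac12s'^2$, and $2nB^2=1/(8m^2)$. Therefore
$$p_j>0\ \text{ and }\ u_j\ge0\quad\Longrightarrow\quad|s'-s_{i(j)}|<\tfrac1{2m}\ \text{ and }\ u_j<2B.\tag{A.1}$$

*The amplifier.* Let $\xi$ solve
$$\xi'=\min\{\nu(\xi+4B),\ n^{-1/2}\},\qquad\xi(2)=0.$$
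It is convex and increasing. It equals $4B(e^{\nu(s-2)}-1)$ until its slope reaches $n^{-1/2}$, which happens at a point of $(2,\frac52)$. Consequently
$$\xi(\tfrac32)\le-3B,\qquad\xi(3)\ge\tfrac1{2\sqrt n},\qquad\xi(5)\le\tfrac3{\sqrt n},$$
and $\xi(s_\star)=B$ for some $s_\star\in(2,\frac52)$. Define the convex functions
$$\varrho(u)=\sqrt{b^2+\beta^2\|u\|^2/n},\qquad A=\xi(s)+\varrho(u),\qquad a=A+\tfrac34\chi_b(\bar u-\varrho).$$
The last one is convex because $a=\xi+\frac14\varrho+\frac34(\varrho\vee_b\bar u)$.

Let $D$ be the distance from $(a,u)$ to the cone $\{(a',u'):a'\le u'_j\text{ for all }j\}$, and set $\Psi=\frac\Lambda2D^2$. The distance is convex in $(a,u)$ and non-decreasing in $a$, so $\Psi$ is convex. It is also symmetric in the coordinates of $u$.

The projection on the cone is $(\sigma,\max\{u,\sigma\})$, where $a-\sigma=\sum_j(\sigma-u_j)_+$. With $\Gamma=\Lambda(a-\sigma)\ge0$, we get
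$$\partial_s\Psi=\Gamma\xi'(s),\qquad\partial_{u_j}\Psi=\Gamma\,\partial_{u_j}a-\Lambda(\sigma-u_j)_+.\tag{A.2}$$
We also have
$$\tfrac1{\sqrt2}(a+v)_+\le D\le(a+v)_+,\qquad\tfrac\Lambda2(a-\bar u)\le\Gamma\le\Lambda D,\qquad\sum_j\partial_{u_j}\Psi\le-\tfrac\Gamma5.\tag{A.3}$$
The bounds on $D$ follow by keeping a single constraint, and by lowering $a$ to $\min u$. The lower bound on $\Gamma$ follows from $a-\sigma\ge\sigma+v\ge\sigma-\bar u$. The last inequality uses $\sum_j\partial_{u_j}a\le\beta+\frac34$.

*The mask.* Let $\delta=b/(4n)$, and let $S$ be the Moreau envelope, with parameter $\delta/2$, of $u\mapsto\max_j(-u_j-j\delta)$. Then $v-b/2\le S\le v$. Define the convex functions
$$w=\tfrac23(2A+S)+b,\qquad W=\tfrac\Lambda2w_+^2.$$

*The objective.* Put
$$f^0=\tfrac12(s-8)^2+\tfrac12\|u\|^2+\Phi+\Psi,\qquad f^1=\tfrac12(s-8)^2+\tfrac12\|u\|^2+\Phi+(\Psi\vee_{\Lambda b^2/8}W).$$
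Both are non-negative and $1$-strongly convex, with locally Lipschitz gradients. Moreover $f^1(x)=\mathcal O(\|x\|^2)$ at infinity. For $H\ge1$ large enough, the function
$$f=f^1\vee_1H(\|x\|^2-400)$$
is therefore quadratic outside a bounded set. It is $1$-strongly convex, has a globally Lipschitz gradient, and equals $f^1$ on $\mathbb B(0,20)$.

**Step 2: gradients at sparse points.** Call $u$ *sparse* if it has at most $\beta^2n$ non-zero entries.

**Lemma 3.** If $u$ is sparse, at most two indices $j$ satisfy $u_j=0$ and $\partial_{u_j}f(s,u)\ne0$.

*Proof.* Call such an index *new* for the function under consideration.

By (A.1), two new indices $j,j'$ for $\Phi$ belong to the same block. Both pieces are active at $x'$, so $l-p_j/4=l'-p_{j'}/4$, which forces $j=j'$. Likewise, two new indices for $S$, with weights $q_j,q_{j'}\in(0,1]$, satisfy $j+q_j/2=j'+q_{j'}/2$ and coincide. Since $\nabla_uA$ is parallel to $u$, each of $\Phi$ and $W$ has at most one new index. The quadratic terms have none.

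It remains to treat $\Psi$. By Cauchy–Schwarz, $\bar u\le\beta\|u\|/\sqrt n<\varrho$, so $a=A$ near $(s,u)$. If $\sigma\le0$, then $\Psi$ has no new index, by (A.2).

If $\sigma>0$, then $A\ge2\sigma+v>v\ge0$. Hence
$$w\ge\tfrac43A+\tfrac23v+\tfrac23b\ge A+v+\tfrac b2\ge D+\tfrac b2.$$
Thus $W\ge\Psi+\Lambda b^2/8$, and $\nabla\Psi$ does not contribute to $\nabla f$. ∎

**Step 3: the trajectory of $f^0$.** Consider the closed convex set
$$Z=\big\{(s,u):\ 0\le s\le5,\ \ u\ge0,\ \ \max u-\min u\le2B,\ \ \bar u\ge2\xi(s),\ \ \bar u\ge500\,b\,(s-1)\big\}.$$

**Lemma 4.** The gradient flow of $f^0$ from $0$ stays in $Z$, and $\|\nabla f^0(0)\|=8$. The minimizer $(s^*,u^*)$ of $f^0$ satisfies $u^*_j\ge1/(6\sqrt n)$ for all $j$.

*Proof.* The flow satisfies $\dot u_j=-u_j+nBp_j-\partial_{u_j}\Psi$. By (A.3),
$$\dot{\bar u}\ge-\bar u+\Gamma/(5n).\tag{A.4}$$

*(a) Sign and oscillation.* By symmetry and convexity, $u_j\ge u_{j'}$ implies $\partial_{u_j}\Psi\ge\partial_{u_{j'}}\Psi$. These derivatives have a non-positive sum. A smallest coordinate therefore satisfies $\dot u_j\ge-u_j$, and $u\ge0$ at all times.

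If $u_j-u_{j'}>2B$, then $p_j=0$ by (A.1), so $\dot u_j-\dot u_{j'}\le0$. Hence $\max u-\min u\le2B$ at all times.

At any point with these two properties, $a\le\xi+b+(\beta+\frac34)\max u$, and so
$$a+v\le\xi(s)+3B.\tag{A.5}$$
In particular $D=0$ and $\nabla\Psi=0$ at such points when $s\le\frac32$. This gives $\nabla f^0(0)=(-8,0)$.

*(b) The clock.* By (A.1), $|\partial_s\Phi-s'|\le1/(2m)$, where $s'=s-\partial_s\Phi/(4mk^2)$. For $|s|\le5$ this yields $|\partial_s\Phi|\le6$ and $|s'-s|\le1/(8m)$. Consequently
$$7-2s-\Gamma\xi'(s)\le\dot s\le9-2s.\tag{A.6}$$
For $s\le s_\star$, (A.3) and (A.5) give $\Gamma\xi'\le20\Lambda\nu B^2=\mathcal O(\nu^2/m^2)$, which is at most $1$ for large $m_0$. So $1\le\dot s\le9$ when $0\le s\le s_\star$. The clock reaches $s_\star$ at a time $t_\star\le\frac52$, and afterwards stays in $[s_\star,\frac92]$.

*(c) The seed.* While $s\le1$, we have $\frac d{dt}(e^tu_j)=e^tnBp_j\ge0$. Fix a block $i$. The clock spends a time at least $1/(36m)$ in $\{|s-s_i|\le1/(8m)\}$. During this time $|s'-s_i|\le1/(4m)$, so by (A.1) no other block carries weight. There are two cases.

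- If $p_0=0$ throughout, the sum of $e^tu_j$ over the block increases by at least $nB/(36m)=kB/36$.
- If $p_0>0$ at some instant, then $\ell_j(x')\le\frac12s'^2$ for every $j$ in the block. This gives $nB(B-u'_j)\le1/(32m^2)=nB^2/2$, so $u_j\ge B/4$ for all these $j$.

Summing over the blocks, $e^t\bar u\ge B/36$ when the clock reaches $1$. By (A.4) this inequality persists. Hence
$$\bar u\ge B/500=2000\,b\qquad\text{whenever }s\ge1\text{ and }t\le t_\star.\tag{A.7}$$

*(d) Amplification.* Suppose that $\bar u<2\xi(s)$ at some time. Then $\xi>0$, so $s>2$. Moreover $\xi>1000\,b$: this follows from (A.7) if $t\le t_\star$, and from $\xi\ge B$ otherwise. In particular $4B<4000\,\xi$.

Since $a\ge\xi+\frac34\bar u-b$, we get $a-\bar u\ge\xi/3$, and $\Gamma\ge\Lambda\xi/6$ by (A.3). Using (A.4) and $\dot s\le9$,
$$\frac d{dt}(\bar u-2\xi)\ge\Big(\frac\Lambda{30n}-2-18\cdot4001\,\nu\Big)\xi>0.$$
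The quantity $\bar u-2\xi$ starts positive and increases whenever it is negative, so it is never negative. With (A.7), this also gives $\bar u\ge2000\,b$ whenever $s\ge1$. The flow therefore stays in $Z$.

*(e) The limit.* The flow converges to $(s^*,u^*)\in Z$, where (A.4) and (A.6) hold with zero derivatives. If $s^*\ge3$, then $\bar u^*\ge2\xi(3)\ge1/\sqrt n$. If $s^*<3$, then $\Gamma\xi'\ge1$, so $\Gamma\ge\sqrt n$ and $\bar u^*\ge1/(5\sqrt n)$. In both cases $u_j^*\ge\bar u^*-2B\ge1/(6\sqrt n)$. ∎

**Step 4: local smoothness.**

**Lemma 5.** On $Z+\mathbb B(0,r_0)$ we have $f^1=f^0$, and $\nabla f^0$ is $C_1mk^2$-Lipschitz there, for an absolute constant $C_1\ge1$.

*Proof.* Let $(s,u)$ be within $r_0$ of $(s^\circ,u^\circ)\in Z$, and put $U=\bar u^\circ$. Then
$$|\bar u-U|\le b,\qquad\varrho(u)\le b+\beta(U+2B+b)\le2b+\beta U.$$
Since $\xi+4B$ changes by a factor at most $e^{\nu r_0}\le1+\beta$, we also have $\xi(s)\le(1+\beta)U/2+0.4\,b$. We claim that
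$$A+\tfrac32b\le\tfrac34\chi_b(\bar u-\varrho).\tag{A.8}$$
If $U\ge200\,b$, the left side is at most $0.53\,U$ and the right side is at least $0.7\,U$. If $U<200\,b$, then $s^\circ<1.4$ by the definition of $Z$. In that case $\xi(s)\le-3B$ and the left side is negative.

By (A.8) and $S\le v$, we have $w\le\frac23(a+v)$. Then (A.3) gives $W\le\Psi$, so $f^1=f^0$.

For the second assertion, note that $\|\nabla a\|\le1$ and that $\nabla a$ is Lipschitz with constant at most
$$\frac\nu{\sqrt n}+\frac C{nb}\le\frac{Cm}{\sqrt n}.$$
The function $a+v$ is $2$-Lipschitz, so (A.3) and (A.5) give $\Gamma\le\Lambda(4/\sqrt n+2r_0)$ on $Z+\mathbb B(0,r_0)$. The gradient of $\frac12D^2$ with respect to $(a,u)$ is $1$-Lipschitz. By (A.2), the Lipschitz constant of $\nabla\Psi$ on this set is at most
$$C\Lambda+C\Lambda\Big(\frac1{\sqrt n}+\frac1m\Big)\frac m{\sqrt n}\le C\Lambda.$$
The other terms of $f^0$ contribute $1+4nk$. Finally $\Lambda\le2\cdot10^7mk^2$, because $k\ge\ln m$. ∎

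By strong convexity and Lemma 4, the minimizer $x^*$ of $f^0$ has norm at most $8$. The flow of $f^0$ thus stays in $\mathbb B(x^*,8)\subset\mathbb B(0,16)$. By Lemmas 4 and 5, $f=f^0$ within distance $r_0$ of its convex hull. So $f$ has the same trajectory and the same minimizer, and it satisfies $\mathcal K_{C_1mk^2,\,r_0}$. Every point with sparse $u$ is at distance at least $\frac16\sqrt{1-\beta^2}>\frac18$ from $x^*$.

**Step 5: the resisting oracle.** Let $T\le\beta^2n/2$ and $N\ge n+T+2$. For a matrix $V$ with orthonormal columns $V_0,\dots,V_n\in\mathbb R^N$, set
$$f_V(z)=f(V^\top z)+\tfrac12\|z-VV^\top z\|^2.$$
This function inherits the strong convexity, smoothness and initial gradient norm of $f$. Its minimizer is $Vx^*$.

Fix $V_0$, which corresponds to $s$, and choose the other columns while the method runs. At a query $z$, form $x$ from the inner products of $z$ with the columns already chosen, with zeros in the other coordinates. By Lemma 3, $\nabla f(x)$ involves at most two further columns. Choose them orthonormal, and orthogonal to the earlier columns and to all queries so far, including $z$. This determines the value and gradient to be returned.

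At most $2T\le\beta^2n$ columns are chosen in this way, so Lemma 3 applies at every call. At the end, choose the remaining columns orthogonal to all queries and to the output $\hat x$. All the answers then agree with $f_V$, and the $u$-part of $V^\top\hat x$ is sparse. Hence $\|\hat x-Vx^*\|>\frac18$.

**Step 6: scaling.** Let $c_1=\min\{10^{-6}/32,\ 1/(4C_1)\}$ and take
$$m=\lfloor c_1/\bar\eta\rfloor,\qquad k=\lfloor(C_1m\kappa)^{-1/2}\rfloor.$$
For $\eta_0$ small we have $m\ge m_0$. Since $\bar\eta\ge\kappa\ln^2(1/\kappa)$, we have $k\ge\ln(1/\kappa)\ge\ln m$. Moreover $c(\kappa\bar\eta)^{-1/2}\le n\le1/\kappa$, so Step 5 applies when the constant in the theorem is small enough.

The function $z\mapsto\mu(R/8)^2f_V(8z/R)$ is $\mu$-strongly convex, and its gradient at $0$ has norm $\mu R$. Its local Lipschitz constant is $\mu C_1mk^2\le L$, valid up to the radius $Rr_0/8\ge\bar\eta R$. The output is at distance more than $R/64$ from its minimizer. By strong convexity, the initial gap is at most $\mu R^2/2$ and the final gap exceeds $64^{-2}\mu R^2/2$. ∎

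### A.5 Proof of Lemma 2

The optimality condition for $x^i$ reads $v^i-\nabla f(y^i)\in\partial h(x^i)$. Add the corresponding tangent of $h$ to the tangent of $f$ at $y^i$. This gives an affine function $\ell_i\le F$ with slope $v^i$, and $x^i$ minimizes $\ell_i+P+\frac L2\|\cdot-y^i\|^2$.

We show by induction that $x^i,y^i,z^i\in\mathbb B(q,\|z-q\|)$. The point $y^i$ lies in this ball by convexity. The map $y^i\mapsto x^i$ fixes $q$ and is $2$-Lipschitz on the ball, so $\|x^i-q\|\le2\|z-q\|$. The descent lemma therefore holds on $[y^i,x^i]$, and for every $y$,
$$(F+P)(x^i)+\tfrac L2\|y-x^i\|^2\le(\ell_i+P)(y)+\tfrac L2\|y-y^i\|^2.$$
Replace $y$ by $(1-1/t_i)x^{i-1}+y/t_i$, multiply by $t_i^2$, and sum using $t_i^2-t_i=t_{i-1}^2$, as in [2]. With $\bar\ell_i=t_i^{-2}\sum_{j\le i}t_j\ell_j\le F$, we obtain
$$t_i^2\big[(F+P)(x^i)-(\bar\ell_i+P)(y)\big]+\tfrac L2\|z^i-y\|^2\le\tfrac L2\|z-y\|^2.\tag{A.9}$$
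For $y=q$ the bracket is non-negative, so $z^i$ lies in the ball. So does $x^i$, which is a convex combination of $x^{i-1}$ and $z^i$.

Take $\ell=\bar\ell_I$. Then $\ell+P=(\ell+P)(c^+)+\frac1{2\lambda}\|\cdot-c^+\|^2$, and $t_I^2\ge I^2/4\ge32L\lambda$. So (A.9) with $y=c^+$ gives (3.1).

Finally, $v^I+\nabla f(x^I)-\nabla f(y^I)$ belongs to $\partial F(x^I)$. Its norm is at most $2L\|x^I-y^I\|+\|x^I-c\|/\lambda$. ∎

### A.6 Proof of Theorem 2

We first analyze one stage. Let $\omega=\theta R=r/50$ and $\tau_k=\lambda_1+\dots+\lambda_k$. Note that $\theta\le1/200$.

**Step 1: the exact scheme.** This step follows the error analysis of implicit Euler in [18, 20]. Let $p_0=x_0$, and let $g_0\in\partial F(x_0)$ have norm at most $3LR$. For $k\ge1$ set
$$p_k=\operatorname{prox}_{\lambda_kF}(p_{k-1}),\qquad g_k=(p_{k-1}-p_k)/\lambda_k\in\partial F(p_k).$$
Write $\Delta_k=F(p_k)-F^*$. Convexity gives $\Delta_0\le3LR^2$, $\ \lambda_k\|g_k\|^2\le\Delta_{k-1}-\Delta_k$ and $\sum_{k\ge1}\lambda_k\Delta_k\le R^2/2$. Summing by parts,
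$$\sum_{k\ge1}\lambda_k^2\|g_k\|^2\le\lambda_1\Delta_0+\theta\sum_{k\ge1}\lambda_k\Delta_k\le\tfrac72\theta R^2.$$
Since $\lambda_{k+1}^2-\lambda_k^2\le3\theta\lambda_k^2$, a second summation by parts gives, for every $j$,
$$\sum_{k=1}^j\lambda_k^2(\|g_{k-1}\|^2-\|g_k\|^2)+\lambda_{j+1}^2\|g_j\|^2\le9\omega^2+\tfrac{21}2\omega^2\le20\omega^2.\tag{A.10}$$
Monotonicity of $\partial F$ yields $\langle g_{k-1}-g_k,g_k\rangle\ge0$, that is, $\|g_k-g_{k-1}\|^2\le\|g_{k-1}\|^2-\|g_k\|^2$. With $w_k=\lambda_k\|g_k-g_{k-1}\|$, we deduce
$$\sum_kw_k^2\le20\omega^2,\qquad\lambda_k\|g_k\|\le5\omega.$$
Let $\ell$ be the tangent of $F$ at $p_k$ with slope $g_k$. On $[p_{k-1},p_k]$,
$$F-\ell\le\lambda_k\langle g_{k-1}-g_k,g_k\rangle\le\tfrac12\lambda_k(\|g_{k-1}\|^2-\|g_k\|^2).$$
Lemma 1(3) and (A.10) then give $\|p_k-\gamma(\tau_k)\|\le5\omega$.

**Step 2: the inexact scheme.** Let $\delta_k=\lambda_k\|v_k-g_k\|$ for $k\ge0$, so that $\delta_0\le3\omega$. We prove by induction that
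$$\|c_k-p_k\|^2+\tfrac14\delta_k^2\le\tfrac14\Big(9\omega^2+\sum_{j\le k}w_j^2\Big).\tag{A.11}$$
This bound implies $\|c_k-p_k\|\le3\omega$ and $\delta_k\le6\omega$.

Assume it at rank $k-1$. Put $q=\operatorname{prox}_{\lambda_kF}(c_{k-1})$ and $z=c_{k-1}-\lambda_kv_{k-1}$. Then
$$\|q-p_k\|\le3\omega,\qquad\|z-p_k\|\le3\omega+(1+\theta)\delta_{k-1}+w_k\le15\omega.$$
So $\|z-q\|\le18\omega$, and $\mathbb B(q,2\|z-q\|)\subset\mathbb B(\gamma(\tau_k),44\omega)$. Since $44\omega<r$, Lemma 2 applies. With its affine function $\ell$ and $e_k=(F-\ell)(x_k)\ge0$, it gives
$$2\lambda_ke_k+\|x_k-c_k\|^2\le\tfrac1{32}\lambda_k^2\|v_k-v_{k-1}\|^2\le\tfrac18(\delta_k^2+\delta_{k-1}^2+w_k^2).\tag{A.12}$$
From $\ell\le F$ and $g_k\in\partial F(p_k)$ we have $\langle v_k-g_k,x_k-p_k\rangle\ge-e_k$. Hence
$$\begin{aligned}\|c_k-p_k\|^2-\|c_{k-1}-p_{k-1}\|^2&=-2\lambda_k\langle v_k-g_k,c_k-p_k\rangle-\delta_k^2\\&\le2\lambda_ke_k+2\|x_k-c_k\|^2-\tfrac12\delta_k^2\\&\le\tfrac14(\delta_{k-1}^2-\delta_k^2+w_k^2).\end{aligned}$$
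This proves (A.11). It then follows from (A.12) that $\|x_k-c_k\|\le4\omega$.

**Step 3: the end of a stage.** We check that the hypotheses hold at $x_J$ with $(R/4,r/2)$.

- We have $\|x_J-\gamma(\tau_J)\|\le12\omega\le r/4$. The trajectory from $x_J$ stays within $r/4$ of $\gamma(\tau_J+\cdot)$, so it satisfies $\mathcal T_{L,r/2}$.
- By Lemma 1(1), $d(x_J,X^*)\le e^{-5/2}R+r/4\le R/4$.
- We have $\|x_J-c_{J-1}\|\le4\omega+\delta_J+\lambda_J\|g_J\|\le15\omega$, and $\lambda_J\ge\theta\tau_J/(1+\theta)\ge4.9\,\theta/\mu$. Lemma 2 and $\kappa\le1/8$ give
$$d(0,\partial F(x_J))\le72\,\theta LR+3.1\,\mu R\le\tfrac34LR.$$

**Step 4: cost.** Since $(1+\theta)^J\le6/\kappa$, the number of FISTA iterations in a stage is at most
$$J+12\sum_{k\le J}\sqrt{L\lambda_k}\le C\Big(\frac{\ln(1/\kappa)}\theta+\frac1{\sqrt{\kappa\theta}}\Big).$$
The parameter $\theta$ starts at $\min\{\eta,\frac14\}/50$ and doubles at each stage until it reaches $1/200$. The stages before that contribute two geometric series, and each later stage costs at most $C/\sqrt\kappa$.

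After $\lceil\log_4(1/\varepsilon)\rceil$ stages, (2.1) holds with $\varepsilon R$ in place of $R$. By convexity, the gap $F-F^*$ is then at most $3L\varepsilon^2R^2$. ∎

### A.7 Proof of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 with $\eta=\kappa^\alpha$ and $T=\lfloor c(\kappa\bar\eta)^{-1/2}\rfloor$. As $\kappa\to0$, the quantity $\sqrt\kappa\,T$ grows at least like a positive power of $1/\kappa$. The claimed relative error tends to zero, which contradicts Theorem 1(3).

For Corollary 2, the assumption on $\eta$ gives $\ln(1/\kappa)/\eta\le(\kappa\eta)^{-1/2}$, so Theorem 2 provides the upper bound.

For the lower bound we also use the following classical result; see [17, Theorem 2.1.13], and [7] for general deterministic methods. For every deterministic method with $T$ calls, in sufficiently large dimension, there is a $\mu$-strongly convex function with globally $L$-Lipschitz gradient such that $\|x_0-x^*\|\le R$ and
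$$\|\hat x-x^*\|\ge\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^TR.$$
Hence $\mathcal N\ge c\,\kappa^{-1/2}\ln(1/\varepsilon)$, which suffices when $\eta>\eta_0$. When $\eta\le\eta_0$, Theorem 1 also gives $\mathcal N\ge c(\kappa\eta)^{-1/2}$. Both families of functions belong to the subclass in the statement. ∎
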